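\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{How Many Segments Does It Take to Amplify Competition?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I study the worst-case loss in consumer surplus from using only $K$ public segments in a market with $N$ differentiated firms. Consumers have unit demand, gains from trade are at most one, firms do not price below cost, and the designer selects the equilibrium. Up to a constant factor, the loss is $2^{-\Theta(K/N)}/(K\ln K)$. Hence, to come within $\varepsilon$ of the consumer optimum in every market, whatever the number of firms, $\Theta\big(1/(\varepsilon\ln(1/\varepsilon))\big)$ public segments are necessary and sufficient. With private information, $O(\ln(1/\varepsilon))$ signals per firm suffice. Public and private information reach the same optimum, but approach it at exponentially different rates.
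\end{abstract}

\section{Introduction}

Li (2020) shows how a designer who knows consumers' tastes should segment a differentiated oligopoly on their behalf. The designer publicly announces each consumer's favorite firm. She then splits that firm's customers as Bergemann, Brooks and Morris (2015) (henceforth BBM) would split a monopolist's. All other firms price at cost, trade is efficient, and every firm is held to its minimax profit. No information structure does better, so private signals add nothing.

This construction spends at least one segment on every firm that is someone's favorite, and it may spend a continuum. A platform that has thousands of sellers and publishes a short list of consumer labels cannot use it. How far can the number of segments be reduced, and at what cost to consumers?

There are two difficulties. With fewer segments than firms, several firms must earn profits in the same segment. These firms price above cost, so they no longer discipline one another fully. And a lower bound must cover every segmentation and every mixed equilibrium, including those in which firms sacrifice margins on their own customers in order to poach.

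I bound the worst-case loss $L(N,K)$ from both sides, for all $N,K\geq2$. When gains from trade are at most one,
\[
c\,\frac{2^{-60K/N}}{K\ln K}\;\leq\; L(N,K)\;\leq\; C\,\frac{2^{-K/(16N)}}{K\ln K}
\]
for absolute constants $c,C>0$. The upper bound uses a selected equilibrium, as Li's result does. The lower bound holds for all equilibria. For $K\leq N$ the loss is of order $1/(K\ln K)$, regardless of how many firms there are. Exponential convergence begins only when each firm can have segments of its own. By contrast, $K$ private signals per firm give an exponentially small loss for every $N$.

The rate has the following logic. Two firms can share a segment if no customer of one ranks the other second. If firms are assigned to segments at random, a consumer's top two firms collide with probability $1/K$. The designer can do better by separating each firm from its $d$ most important rivals and spreading its customers over about $K/d$ segments. The remaining collisions are absorbed by moving consumers between those segments. This costs about $d/K$ times the importance of the $d$-th rival, and choosing $d$ well saves a logarithm. No choice saves more when the importance of the $d$-th rival is proportional to $1/d$. The lower bound uses such a market.

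Section 2 gives two examples. Section 3 sets out the model and proves the results. Section 4 concludes.

\paragraph{Related Literature:}
The closest papers are Li (2020) and Elliott, Galeotti, Koh and Li (2026), who study what an informed designer can achieve in a differentiated oligopoly. Bergemann, Brooks and Morris (2025) show that consumer-optimal information is efficient when producers have heterogeneous costs that they know. To my knowledge, this literature has not bounded the loss from limiting the number of segments.

Dughmi, Kempe and Qiang (2016) study limited signaling to a single seller. With $n$ possible values, they show that $O(\log n\log(1/\varepsilon))$ signals achieve a $1-\varepsilon$ fraction of total welfare. Like them, I extract segments repeatedly. Because my objective is consumer surplus, I must also keep profit near its minimum, and competition determines the rate. Jin and Li (2026) bound one seller's revenue loss from using few prices. Dughmi and Xu (2017) separate public from private persuasion by their optimal values. Here those values coincide.

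I borrow equal-revenue distributions from BBM. The deviation in Lemma \ref{leftover}, in which a firm caps its price, is the one used by Feldman, Lucier and Nisan (2016) for bids and by Bergemann, Brooks and Morris (2021) for prices. The harmonic pattern of rivalry in the lower bound is familiar from the small-world networks of Kleinberg (2000).

\section{Two Examples}

Call a consumer a \emph{fan} of her favorite firm, and call her second-best option her \emph{runner-up}. Her \emph{gap} is the difference between the two values. In both examples, $N$ firms with zero costs sit on a circle, indices are taken modulo $N$, and each firm has a unit mass of fans. Unspecified values equal $-1$.

\subsection{Firms That Can Share a Segment}

Let $N$ be even. Every fan of firm $i$ values firm $i+1$ at $1/4$. Half of these fans have gap $1/4$ and half have gap $3/4$, as in a rescaled version of Li's first example. Each firm's minimax profit is $3/8$.

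Li's construction uses two segments per firm. The first holds the low-gap fans and half of the high-gap fans, and has price $1/4$. The second holds the rest and has price $3/4$.

These $2N$ segments can be merged into four, by announcing only the price and the parity of the favorite firm. When the favorite is odd, every even firm prices at zero. That is all the competition the odd firms need to face, and the even case is symmetric. The outcome is unchanged.

\subsection{Firms That Cannot Share a Segment}\label{circle}

Let $H=\sum_{r=1}^{N-1}1/r$, and define
\[
f_r=\frac{1}{2Hr}\quad(r<N),\qquad f_N=\frac12,\qquad S_r=f_r+\dots+f_N,\qquad w_r=\frac1{3S_r}.
\]
Firm $i$ has $N$ types of fans. Type $r$ has mass $f_r$ and gap $w_r\in[1/3,2/3]$. For $r<N$, she values firm $i$ at $1/3+w_r$ and firm $i+r$ at $1/3$. Type $N$ values firm $i$ at $w_N$ and is captive. Against rivals who price at zero, every price $w_r$ earns $1/3$, which is the minimax profit. Announcing the favorite attains the consumer optimum with $N$ segments, each with price $w_1$.

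Fewer segments cannot attain it. In a given segment, let $\pi$ be firm $i$'s profit and let $X_r$ be the mass of its fans of types $r,\dots,N$. Then $\pi\geq w_rX_r$. At the optimum both sides sum to $1/3$ across segments, so $\pi=w_rX_r$ for every $r$. Suppose firms $i$ and $i+r$ both have fans in the segment. Firm $i+r$ earns a positive profit, so its price is bounded away from zero. Firm $i$ can then charge slightly more than $w_r$ and still sell to all of $X_r>0$, a contradiction.

Having one dominant firm per segment is therefore necessary in this market. The lower bound below makes this argument quantitative.

\section{Model and Results}

I use Li's model with $N\geq2$ firms. Marginal costs are commonly known, and values and prices are measured net of them. A consumer has unit demand and a type $v\in(-\infty,1]^N$ with $\max_iv_i>0$. Her outside option, indexed by $0$, has value and price zero. A market $x_*$ is a Borel probability measure on types. Firms simultaneously choose prices in $[0,1]$ and may mix independently. Each consumer then takes a best option. Her tie-breaking rule is part of the equilibrium.

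A \emph{group} is a finite measure $y$ on types, with mass $|y|$. A public segmentation with $K$ segments is a decomposition $x_*=x^1+\dots+x^K$ into groups, some possibly empty. All firms observe the segment, and nothing else, and play an equilibrium in it.

Favorites, runner-ups and the gap $g\in[0,1]$ are defined as in Section 2, with ties going to the lowest index. The runner-up may be the outside option. Let $y_i$ be the restriction of $y$ to the fans of firm $i$, and put
\[
R(y_i)=\max_{q\in[0,1]}q\,y_i(g\geq q),\qquad \rho(y)=\sum_iR(y_i).
\]
The function $R$ is monotone and subadditive. A fan buys whenever her favorite's price is below her gap. Hence, in every equilibrium of a segment $y$,
\begin{equation}\label{guarantee}
\text{firm $i$ earns at least } R(y_i).
\end{equation}

A consumer's \emph{shortfall} is $\max_iv_i$ minus her payoff. Aggregate expected shortfall equals profit plus deadweight loss. Proposition 1 of Li (2020) says that its minimum, over all public or private information structures and their equilibria, is $\rho(x_*)$. The \emph{loss} of an outcome is its aggregate shortfall minus $\rho(x_*)$. This is the consumer surplus forgone relative to the optimum.

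Let $L(N,K)$ be the supremum, over markets with $N$ firms, of the infimum of the loss over public segmentations with $K$ segments and their equilibria. The main result is the following.

\begin{proposition}\label{main}
There are absolute constants $c,C>0$ such that, for all $N,K\geq2$,
\[
c\,\frac{2^{-60K/N}}{K\ln K}\;\leq\; L(N,K)\;\leq\; C\,\frac{2^{-K/(16N)}}{K\ln K}.
\]
\end{proposition}

\begin{proof}
The first three steps prove the upper bound and the fourth proves the lower bound. The absolute constant $C$ may change from line to line.

\paragraph{Step One: Cells, Clean Segments and Leftovers.}

\begin{definition}
A nonzero group $u$ of fans of one firm is a \emph{cell} with price $p>0$ if all its gaps are at least $p$ and $R(u)=p|u|$. A segment $y$ is \emph{clean} if every nonzero $y_i$ is a cell and no firm with $y_i\neq0$ is the runner-up of a consumer in $y$.
\end{definition}

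\begin{lemma}\label{clean}
A clean segment $y$ has an equilibrium with aggregate shortfall $\rho(y)$.
\end{lemma}

\begin{proof}
Firms with fans charge their cell prices, and the others charge zero. Consumers break ties toward their favorites. Each consumer gets from her favorite at least the value of her runner-up. She therefore buys from her favorite, and no other firm can sell to her at a positive price. Her runner-up is free, so no price earns firm $i$ more than $R(y_i)$, which its cell price earns.
\end{proof}

The next lemma shows that a single cell can carry half of a firm's minimax profit, without any increase in the total.

\begin{lemma}\label{half}
Let $y$ be a group of fans of one firm with $R(y)>0$. There is a cell $u\leq y$ with $R(u)=R(y-u)=R(y)/2$.
\end{lemma}

\begin{proof}
Write $R=R(y)$. For $q>0$, let $S(q)=y(g\geq q)$ and $\varphi(q)=S(q)-R/(2q)$. The function $\varphi$ is upper semicontinuous, tends to $-\infty$ at zero, is negative above one, and is positive at an optimal price. Let $p$ maximize it, and put $\Phi(q)=\sup_{q'\geq q}\max\{\varphi(q'),0\}$.

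For $q\leq q''<q'$, we have $\varphi(q'')\leq\varphi(q')+S(q)-S(q')$. Therefore
\[
0\leq\Phi(q)-\Phi(q')\leq S(q)-S(q').
\]
Also $\Phi$ is constant on $(0,p]$ and vanishes above one. Hence there is a group $u\leq y$, with all gaps at least $p$, such that $u(g\geq q)=S(q)-\Phi(q)$ for $q\geq p$. This demand is at most $R/(2q)$, with equality at $p$. So $u$ is a cell and $R(u)=R/2$.

Now consider $y-u$, and note that $\varphi(q)\leq R/(2q)$ for all $q$. At $q\geq p$, the demand of $y-u$ is $\Phi(q)\leq R/(2q)$. At $q<p$, it is $S(q)-R/(2p)$. This is at most $R/(2q)$ because $\varphi(q)\leq\varphi(p)\leq R/(2p)$. Thus $R(y-u)\leq R/2$, and subadditivity gives equality.
\end{proof}

Some consumers will be left out of the clean segments. Their mass need not be small, so their shortfall requires an equilibrium argument.

\begin{lemma}\label{leftover}
For every $D\geq1$, a group $y$ with $|y|\leq1$ can be split into $D$ segments that have equilibria with total shortfall at most $220\rho(y)^{0.9}+22\cdot2^{-D}$.
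\end{lemma}

\begin{proof}
First, every segment has an equilibrium. Simon and Zame (1990) consider compact metric action spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty, compact, convex values. They show that some Borel selection has a mixed equilibrium. At prices $p$, let $B(v,p)$ be the set of best options of type $v$, and let $y_B(p)$ be the mass of consumers for whom this set is $B$. The feasible sales vectors are $\sum_By_B(p)\tau_B$, where each $\tau_B$ is a lottery on $B$. They form a compact convex set, whose support function in direction $\xi$ is the integral of $\max_{j\in B(v,p)}\xi_j$. This is upper semicontinuous in $p$ by Fatou's lemma, so the theorem applies to the resulting profits. By measurable selection, the selected profits arise from Borel tie-breaking rules $\tau_B(p)$.

Second, if all gaps in a segment are at most $\delta$, the mean shortfall in any equilibrium is at most $11\delta$. To see this, let $\ell$ be the realized shortfall of a random consumer. It is at least the price she pays. Suppose $\ell>t+\delta$ for some $t>0$. Then her runner-up is a firm, both her favorite and her runner-up charge more than $t$, and either would win her by charging $t$. No firm gains by replacing its price $p_i$ with $\min\{p_i,t\}$. Summing these constraints over firms gives
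\[
\mathbb E\big[\ell\,\mathbf 1\{\ell>t\}\big]\geq2t\Pr(\ell>t+\delta).
\]
Multiply by $t$ and integrate to obtain $\frac12\mathbb E\ell^3\geq\frac23\mathbb E(\ell-\delta)_+^3$. Thus $\|\ell\|_3\leq\delta+(3/4)^{1/3}\|\ell\|_3$, and $\mathbb E\ell\leq\|\ell\|_3\leq11\delta$.

Finally, split $y$ by gap into the intervals $(2^{-j},2^{1-j}]$ for $1\leq j<D$, and $[0,2^{1-D}]$. The total shortfall is at most $22\int g\,dy+22\cdot2^{-D}$, and
\[
\int g\,dy\leq\int_0^1\min\{1,\rho(y)/q\}\,dq\leq\int_0^1(\rho(y)/q)^{0.9}\,dq=10\rho(y)^{0.9}.\qedhere
\]
\end{proof}

\paragraph{Step Two: Sharing Segments.}
The following lemma places a constant share of all firms' minimax profits in $k$ clean segments, at a cost that does not depend on $N$.

\begin{lemma}\label{share}
For every $k$ above an absolute constant, a group $y$ with $|y|\leq1$ can be written as $y^1+\dots+y^k+y'$, where $y^1,\dots,y^k$ are clean and
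\[
\rho(y')\leq0.9\rho(y)+E,\qquad \sum_{\kappa=1}^k\rho(y^\kappa)+\rho(y')\leq\rho(y)+E,\qquad E=\frac{C\sqrt{\rho(y)}}{k\ln k}.
\]
\end{lemma}

\begin{proof}
Write $\rho=\rho(y)$ and $R_i=R(y_i)$. Fans of firms with $R_i=0$ stay in $y'$. For every other firm, take the cell from Lemma \ref{half}. Its mass $m_i$ and price $p_i$ satisfy $p_im_i=R_i/2$. Put $a_i=m_i\sqrt{p_i}$. By Cauchy--Schwarz, $\sum_ia_i\leq\sqrt\rho$. I drop the index $i$ when the firm is fixed.

\medskip\noindent\emph{(a) Ranking consumers and rivals.}
Order the cell by decreasing gap, breaking ties by an independent lottery. Give each consumer a position in $[0,1]$ so that positions up to $s$ have mass $ms^2$. Say that a price $q\in(0,1]$ \emph{reaches} $s$ if the consumers with $g\geq q$ have mass $ms^2$. Because $p$ is optimal for the cell and $q\leq\sqrt q$, such a price satisfies
\begin{equation}\label{reach}
qs^2\leq p\qquad\text{and}\qquad qs\leq\sqrt p.
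\end{equation}

The \emph{length} of a set of consumers is its mass after weighting position $s$ by $1/(2ms)$. An interval of positions has its usual length, so the cell has length one. Rank the rivals of firm $i$ by the length of the set of consumers in its cell who have that rival as runner-up. Let $\lambda_i(d)$ be the $d$-th largest such length, with $\lambda_i(d)=0$ for $d\geq N$. Then $\sum_d\lambda_i(d)\leq1$.

For large $k$, the sum of $1/d$ over integers in $[k^{0.6},k^{0.9}]$ is at least $(\ln k)/4$. So some integer $d$ in this interval satisfies
\begin{equation}\label{scale}
d\sum_ia_i\lambda_i(d)\leq\frac{4\sqrt\rho}{\ln k}.
\end{equation}
Fix this $d$. A firm's \emph{main rivals} are its first $d$ rivals, or all of them if it has fewer. Define
\[
M=\Big\lfloor\frac{k}{8d}\Big\rfloor,\qquad Q=\Big\lfloor\frac M{20}\Big\rfloor,\qquad \lambda=\lambda_i(d)+\frac1k,\qquad n=n_i=\Big\lfloor\frac{Q}{40\lambda}\Big\rfloor.
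\]
Since $1/k\leq\lambda\leq2/d$, for large $k$ we have $5\leq n\leq k^{1.4}$ and $1/n\leq Cd\lambda/k$. By \eqref{scale},
\begin{equation}\label{error}
\sum_i\frac{a_i}{n_i}\leq C\sqrt\rho\,\Big(\frac{1}{k\ln k}+\frac d{k^2}\Big)\leq\frac{C\sqrt\rho}{k\ln k}.
\end{equation}
Cut the cell into $n$ consecutive blocks of length $1/n$. Block $b$ has mass $h_b=(2b-1)m/n^2$, which increases in $b$.

\medskip\noindent\emph{(b) Assigning firms to segments.}
Declare each firm \emph{open} in each of the $k$ segments, independently with probability $1/d$. A firm will receive fans only where it is open. A consumer is \emph{exposed} in a segment if her runner-up is a firm that is open there. A segment is \emph{obstructed} at a block if more than a quarter of the block's mass is exposed in it.

Fix firm $i$. A segment is a \emph{candidate} if $i$ is open there and none of its main rivals is. This has probability at least $(1/d)(1-1/d)^d\geq1/(4d)$, so the expected number of candidates is at least $2M$. With probability tending to one as $k\to\infty$, there are at least $M+20$ candidates. Keep the first $M+20$, and condition on the draws for $i$ and its main rivals. I claim that, with probability tending to one:
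\begin{enumerate}
\item[(i)] at every block, fewer than $20$ of these segments are obstructed;
\item[(ii)] none of these segments is obstructed at $Q$ consecutive blocks.
\end{enumerate}

For (i), Markov's inequality bounds the probability of obstruction at a given block by $4/d$, independently across segments. So $20$ obstructions at that block have probability at most
\[
\big(4(M+20)/d\big)^{20}\leq(k/d^2)^{20}\leq k^{-4}.
\]
There are at most $k^{1.4}$ blocks, which proves (i).

For (ii), an obstruction at block $b$ exposes length at least $\frac{h_b}{4}\cdot\frac{n}{2mb}\geq\frac1{8n}$. The exposed length in $Q$ given blocks is a sum of independent terms, one for each rival that is not a main rival. Each term lies in $[0,\lambda]$, and the sum has mean at most $\mu=Q/(dn)$. By the Chernoff bound, the probability that the sum is at least $t=Q/(8n)$ is at most
\[
(e\mu/t)^{t/\lambda}\leq(8e/d)^5\leq Ck^{-3}.
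\]
There are at most $k^{1.8}$ choices of a segment and a starting block, which proves (ii).

Call firm $i$ \emph{successful} if it has $M+20$ candidates and (i) and (ii) hold. The estimates are uniform over firms and markets, so for large $k$ each firm succeeds with probability at least $0.8$. Fix a realization in which the $R_i$ of successful firms sum to at least $0.8\rho$. Fans of unsuccessful firms stay in $y'$.

\medskip\noindent\emph{(c) Filling the segments.}
For a successful firm, choose $M$ of its $M+20$ segments that are not obstructed at the last block. Define targets
\[
T_b=\frac{h_1+\dots+h_{b-1}}{4M}\quad(b<n),\qquad T_n=\frac m{4M}.
\]
Process the blocks in order. At block $b$, take each chosen segment that is not obstructed there. Raise its mass of this firm's fans to $T_b$, using consumers from block $b$ who are not exposed in it.

I check by induction that this is feasible. After block $b<n$, only segments obstructed at $b$ can be below target. There are fewer than $20$ of them, and each has missed fewer than $Q$ consecutive increments of at most $h_b/(4M)$. So
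\begin{equation}\label{arrears}
\text{the total deficit after block $b$ is at most }h_b/4.
\end{equation}
The mass needed at any block $b$ is the previous deficit plus the increase in the $M$ targets. This is at most $h_b/4+h_b/2$. Every unobstructed segment can use at least $3h_b/4$ of the block, so the segments can be filled one after another. At the end, each chosen segment holds mass $m/(4M)$.

\medskip\noindent\emph{(d) Making cells.}
On the firm's fans in a chosen segment, price $p$ earns $pm/(4M)$. Consider a price $q$ that, in the original cell, reaches a position $s$ in a block $b<n$. In the segment it earns at most
\[
qT_b\leq\frac{qms^2}{4M}\leq\frac{pm}{4M}.
\]
So some optimal price $q$ for these fans reaches beyond $1-1/n$. Remove those with gap below $q$, all of whom belong to the last block. What remains is a cell with price $q$. By \eqref{reach} and $n\geq5$, we have $q\leq p(1-1/n)^{-2}\leq p(1+3/n)$. The firm's $M$ cells therefore have total profit at most
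\begin{equation}\label{placed}
\frac{pm}4\Big(1+\frac3n\Big)\leq\frac{R_i}8+\frac{a}{n}.
\end{equation}
Do this for every successful firm. Only open firms have fans in a segment, and no consumer placed there is exposed. Hence all $k$ segments are clean. Let $y'$ consist of everyone else.

\medskip\noindent\emph{(e) The remainder.}
Consider the unplaced part of a successful firm's original cell, and a price $q$ that reaches a position $s$ in block $b$. If $b=1$, this price earns at most $qms^2\leq a/n$, by \eqref{reach}. If $b\geq2$, then by \eqref{arrears} the mass placed from earlier blocks is at least
\[
MT_{b-1}-\frac{h_b}{4}\geq\frac{ms^2-2h_b}{4}-\frac{h_b}{4}\geq\frac{ms^2}4-h_b.
\]
So $q$ earns at most $\frac34pm+qh_b$ on the unplaced part. By \eqref{reach},
\[
qh_b\leq\frac{n\sqrt p}{b-1}\cdot\frac{(2b-1)m}{n^2}\leq\frac{3a}n.
\]
The fans outside the original cell add at most $R_i/2$. Therefore
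\begin{equation}\label{rest}
R(y'_i)\leq\frac78R_i+\frac{3a_i}{n_i}.
\end{equation}
Unsuccessful firms have $R(y'_i)=R_i$. Summing \eqref{rest} and using \eqref{error} gives the first inequality of the lemma. Adding \eqref{placed} gives the second.
\end{proof}

\paragraph{Step Three: Segmentation Construction.}
Equilibria exist and the loss never exceeds one, so I may assume that $K$ exceeds an absolute constant. I spend the segments in three stages.

First, apply Lemma \ref{half} to each firm's remaining fans $J=\lfloor K/(4N)\rfloor$ times, skipping firms with zero minimax profit. Give every cell its own segment. This uses at most $K/4$ clean segments. The remaining group has $\rho$ equal to $\rho_0=2^{-J}\rho(x_*)\leq2^{-J}$. By Lemma \ref{clean}, the shortfall in these segments is $\rho(x_*)-\rho_0$.

Second, let $T=O(\ln K)$ be the least integer with $0.95^T\leq K^{-1.8}$. In round $t=1,\dots,T$, apply Lemma \ref{share} to the remaining group with $k_t=\lfloor K/(4t^2)\rfloor$. This uses at most $K/2$ segments. Let $\rho_t$ be the value of $\rho$ for the remainder. It is nonincreasing in $t$, and the error in round $t$ satisfies
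\[
E_t\leq\frac{Ct^2\sqrt{\rho_{t-1}}}{K\ln K}.
\]
For large $K$, this is at most $0.05\rho_{t-1}$ whenever $\rho_{t-1}\geq K^{-1.8}$. Thus $\rho_t\leq\max\{0.95^t,K^{-1.8}\}$. In particular, $\rho_T\leq K^{-1.8}$ and
\[
\sum_{t=1}^TE_t\leq\frac{C\rho_0^{1/4}}{K\ln K}\sum_{t\geq1}t^2\,0.95^{(t-1)/4}\leq\frac{C\rho_0^{1/4}}{K\ln K}.
\]
By Lemmas \ref{clean} and \ref{share}, the shortfall in these segments is at most $\rho_0+\sum_tE_t$.

Third, apply Lemma \ref{leftover} to the final remainder with $D=\lfloor K/4\rfloor$. Note that $\rho_T^{0.9}\leq\rho_0^{1/4}K^{-1.17}$. Adding the three stages and subtracting $\rho(x_*)$ bounds the loss by
\[
\frac{C\rho_0^{1/4}}{K\ln K}+220\,\rho_0^{1/4}K^{-1.17}+44\cdot2^{-K/4}\leq C\,\frac{2^{-K/(16N)}}{K\ln K}.
\]

\paragraph{Step Four: No Segmentation Does Better.}
Suppose first that $N\leq12K$. For this step, let
\[
n=\lceil12K/N\rceil,\qquad z_l=4^{-l}/3\quad(0\leq l\leq n),\qquad z=z_n.
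\]
Take the market of Section \ref{circle} and give each firm $n$ additional \emph{low types}. Low type $l=1,\dots,n$ has mass one, values that firm at $z_l$, and values all others at $-1$. Price $z_l$ earns $(l+1)z_l<1/3$, so each minimax profit is still $1/3$. The total mass is $N(n+1)$, and I normalize at the end.

Fix any $K$ segments and any equilibrium, with loss $\Lambda$. For each firm $i$, define three quantities:
\begin{itemize}
\item $e_i\geq0$ is its total profit minus $1/3$;
\item $F_i$ is its expected sales to other firms' fans;
\item $U_i$ is the expected total value of its low types who do not buy.
\end{itemize}
A sale to another firm's fan destroys surplus of at least $1/3$, and never involves a low type. Hence
\begin{equation}\label{loss}
\Lambda\geq\sum_i\big(e_i+F_i/3+U_i\big).
\end{equation}

Call a firm \emph{active} in a segment if it prices below $z/2$ with probability at most $z/4$. It is \emph{alone} if it is the only active firm there. The next lemma bounds a firm's profit in segments where it is not alone.

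\begin{lemma}\label{notalone}
Let $\pi$ be firm $i$'s profit in a segment.
\begin{enumerate}
\item[(i)] If $i$ is not active, its expected sales there to other firms' fans are at least $\pi/4$.
\item[(ii)] If firm $i+r$ is active, where $1\leq r<N$, then $\pi\leq12Hre_i/z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\pi>0$. For (i), all gaps are at least $z$, so by \eqref{guarantee} the firm's fans in the segment have mass at most $\pi/z$. A price below $z/2$ earns at most $\pi/2$ from them. Almost every price the firm uses earns $\pi$. Such a price, if below $z/2$, must therefore sell at least $\pi/z$ to other firms' fans in expectation. These prices have probability above $z/4$.

For (ii), let $X_r$ be the mass in the segment of firm $i$'s original types $r,\dots,N$. Put $\delta_r=\pi-w_rX_r$. By \eqref{guarantee}, $\delta_r\geq0$. Its sum across segments is $e_i$, so $\delta_r\leq e_i$. The same holds for $\delta_{r+1}$.

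Let $t=zf_r$. Then $t\leq z/2$ and $t\leq f_r/3\leq w_{r+1}-w_r$. A price just below $w_r+t$ sells to types $r+1,\dots,N$. It also sells to type $r$ whenever firm $i+r$ charges at least $z/2$. Thus
\[
\pi\geq(w_r+t)\Big(X_r-\frac z4(X_r-X_{r+1})\Big),\qquad\text{so}\qquad tX_r\leq\delta_r+\frac z4\,w_{r+1}(X_r-X_{r+1}).
\]
On the left, $X_r\geq w_rX_r=\pi-\delta_r$. On the right,
\[
w_{r+1}(X_r-X_{r+1})\leq\Big(\frac{w_{r+1}}{w_r}-1\Big)\pi+\delta_{r+1}=\frac{f_r}{S_{r+1}}\pi+\delta_{r+1}\leq2f_r\pi+\delta_{r+1}.
\]
Together these give $t\pi/2\leq2\delta_r+\delta_{r+1}\leq3e_i$. Now substitute $t=z/(2Hr)$.
\end{proof}

Let $B_i$ be firm $i$'s total profit in segments where it is not alone. The low types ensure that a few segments of its own are not enough.

\begin{lemma}\label{few}
If firm $i$ is alone in at most $2K/N$ segments, then $B_i+F_i/3+U_i\geq z/2$.
\end{lemma}

\begin{proof}
The firm is alone in at most $n/6$ segments. For any $\pi\geq0$, the sum of $\pi/z_l$ over those $l$ with $\pi\leq2z_l$ is at most $8/3$. Average over $l=1,\dots,n$. For some $l$, the segments where the firm is alone and earns at most $2z_l$ have total profit at most $z_l/2$.

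Its consumers of low type $l$ have total value $z_l$. By \eqref{guarantee}, their value in any segment is at most the firm's profit there. So value at least $z_l/2-B_i$ lies in segments where the firm is alone and earns $\pi>2z_l$.

In such a segment, consider a best-response price $p\leq z_l$. Let $l'\geq l$ be the largest index with $p\leq z_{l'}$. The firm's own buyers are either of low type $l'$ or have gap at least $z_{l'-1}$. The former have mass at most one, and the latter have mass at most $\pi/z_{l'-1}$. Together they pay at most $z_l+\pi/4<3\pi/4$. So at this price, expected sales to other firms' fans are at least $\pi/(4z_l)\geq3\pi$.

Low type $l$ buys only at prices $p\leq z_l$, and its value in the segment is at most $\pi$. Its expected value served in all these segments is therefore at most $F_i/3$. Its expected value unserved is at most $U_i$. Hence $z_l/2-B_i\leq F_i/3+U_i$.
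\end{proof}

Let $G$ be the set of firms that are alone in at most $2K/N$ segments and have $e_i\leq4\Lambda/N$. At most $N/2$ firms fail the first condition and at most $N/4$ fail the second. So $|G|\geq N/4$.

In a segment with at least two active firms, apply Lemma \ref{notalone}(ii) to each active firm, with $r$ equal to its distance to the next active firm around the circle. These distances sum to $N$. Apply Lemma \ref{notalone}(i) to inactive firms. Summing over the $K$ segments gives
\[
\sum_{i\in G}B_i\leq4\sum_iF_i+K\cdot\frac{12HN}{z}\cdot\frac{4\Lambda}N.
\]
By Lemma \ref{few} and \eqref{loss},
\[
\frac{zN}8\leq13\Lambda+\frac{48HK\Lambda}z\leq\frac{61HK\Lambda}{z}.
\]
We have $n+1\leq2^n$, $n\leq1+12K/N$ and $H\leq1+\ln(12K)\leq7\ln K$. The loss per unit mass is therefore
\[
\frac{\Lambda}{N(n+1)}\geq\frac{z^2}{488(n+1)HK}\geq\frac{32^{-n}}{4392\,HK}\geq10^{-6}\,\frac{2^{-60K/N}}{K\ln K}.
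\]
If $N>12K$, build this market on $12K$ firms and let every consumer value the others at $-1$. Then $n=1$, and the loss is at least $10^{-6}/(K\ln K)$. This completes the proof of Proposition \ref{main}.
\end{proof}

The slow convergence in Proposition \ref{main} is due to the signal being public. Suppose instead that the designer sends each firm a private signal, and that the constraint is on the number of signals each firm can receive.

\begin{proposition}\label{private}
There is an absolute constant $C$ such that, for all $N,K\geq2$ and every market, some information structure with at most $K$ signals per firm has an equilibrium with loss at most $C\,2^{-K/3}$.
\end{proposition}

\begin{proof}
The case $K=2$ is covered by the constant. Otherwise let $J=\lfloor(K-1)/2\rfloor$. Apply Lemma \ref{half} $J$ times to the fans of each firm with positive minimax profit. For a consumer in the $t$-th cell of firm $i$, send signal $t$ to firm $i$ and signal $0$ to every other firm. The remaining group has $\rho\leq2^{-J}$. Split it into $J$ segments by Lemma \ref{leftover}, and announce these to all firms with $J$ further signals. Each firm has at most $2J+1\leq K$ signals.

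Let a firm charge zero after signal $0$ and its cell price after signal $t$. As in Lemma \ref{clean}, a firm with signal $0$ cannot sell at a positive price, and a firm with signal $t$ cannot improve on its cell price. In the announced segments, firms play the equilibria of Lemma \ref{leftover}. The shortfall in the cells is at most $\rho(x_*)$. So the loss is at most $220\cdot2^{-0.9J}+22\cdot2^{-J}\leq C\,2^{-K/3}$.
\end{proof}

\section{Conclusion}

Attaining Li's optimum exactly can require a separate public segment for every firm. Coming within $\varepsilon$ of it does not. With gains from trade at most one and the equilibrium selected by the designer, order $1/(\varepsilon\ln(1/\varepsilon))$ segments suffice for any number of firms, and this order cannot be lowered. For a fixed number of firms and sufficiently small $\varepsilon$, the worst-case requirement is of order $N\ln(1/\varepsilon)$. I have not tried to match the constants in the two exponents.

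Private signals need only $O(\ln(1/\varepsilon))$ values per firm. They can tell a runner-up that it has lost the consumer while telling the favorite nothing about who that runner-up is. A short public label must serve both purposes at once, and Proposition \ref{main} gives the worst-case cost of doing so.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review} 105(3), 921--957.
\item Bergemann, D., B. Brooks and S. Morris (2021). Search, information, and prices. \emph{Journal of Political Economy} 129(8).
\item Bergemann, D., B. Brooks and S. Morris (2025). On the alignment of consumer surplus and total surplus under competitive price discrimination. \emph{American Economic Journal: Microeconomics} 17(4), 234--259.
\item Dughmi, S., D. Kempe and R. Qiang (2016). Persuasion with limited communication. \emph{ACM Conference on Economics and Computation}. arXiv:1606.07843.
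\item Dughmi, S. and H. Xu (2017). Algorithmic persuasion with no externalities. \emph{ACM Conference on Economics and Computation}.
\item Elliott, M., A. Galeotti, A. Koh and W. Li (2026). Market segmentation through information. \emph{Review of Economic Studies}.
\item Feldman, M., B. Lucier and N. Nisan (2016). Correlated and coarse equilibria of single-item auctions. \emph{Conference on Web and Internet Economics}.
\item Jin, Y. and Y. Li (2026). Coarse price discrimination. arXiv:2611.29933.
\item Kleinberg, J. (2000). The small-world phenomenon: an algorithmic perspective. \emph{ACM Symposium on Theory of Computing}.
\item Li, W. (2020). Using information to amplify competition. arXiv:2010.05342.
\item Simon, L. K. and W. R. Zame (1990). Discontinuous games and endogenous sharing rules. \emph{Econometrica} 58(4), 861--872.
\end{list}

\end{document}
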